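# The number of graphs whose maximum cut attains the eigenvalue bound

Claude

*Autonomous unpublished manuscript*

A weighted graph is *exact* if its maximum cut equals the eigenvalue bound of Delorme and Poljak, that is, if the basic semidefinite relaxation has no gap. We prove that the proportion of exact graphs among the labelled graphs on $n$ vertices is $e^{-\kappa n+o(n)}$, where $\kappa\approx0.852$ is given by an explicit saddle point. The same rate holds for independent edge weights with any fixed nonconstant subgaussian law of nonnegative mean.

For these laws, the rate does not change when the relaxation is strengthened by all valid inequalities on $o(n)$ vertices and used in a branch and bound tree with $2^{o(n)}$ nodes that branches on pairs of vertices. We also find the asymptotic maximum cut and the distribution of vertex margins in a typical exact graph.

*Key words:* Max-cut, eigenvalue bound, exact graphs, large deviations, branch and cut.

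## 1. Introduction

Consider a graph $G$ on $V=\{1,\dots,n\}$ in which each pair $ij$ carries a real weight $w_{ij}$. Ordinary graphs have weights 0 and 1. For a symmetric matrix $X$ with unit diagonal, put

$$\operatorname{val}(X)=\tfrac12\sum_{i<j}w_{ij}(1-X_{ij}).$$

Cuts correspond to vectors $x\in\{\pm1\}^n$, and the maximum cut is $\operatorname{mc}(G)=\max_x\operatorname{val}(xx^{\mathrm T})$. Delorme and Poljak [11] bounded it by

$$\varphi(G)=\min_{\sum u_i=0}\tfrac n4\lambda_{\max}(L+\operatorname{diag}u)=\max\{\operatorname{val}(X):X\succeq0,\ X_{ii}=1\},$$

where $L$ is the Laplacian. For the second expression see [19]. They called $G$ *exact* when $\varphi(G)=\operatorname{mc}(G)$, and remarked that such graphs appear to be uncommon. We determine how uncommon they are.

Throughout, $G_n$ is the random graph whose weights are independent and have a common law. We assume that this law **does not depend on $n$, is subgaussian, and has mean $\mu\ge0$ and variance $\sigma^2>0$.** This includes $G_{n,p}$ for fixed $0<p<1$, uniform random signs, and standard Gaussian weights. Our main result is

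$$\mathbb P(G_n\text{ is exact})=e^{-\kappa n+o(n)},\tag{1}$$

where, with $\gamma$ the standard Gaussian density,

$$\kappa=\max_{\lambda>0}\min_{y\in\mathbb R}\Big[\lambda y-\frac{\lambda^2}2-\log\int_0^\infty e^{-\lambda/s}\gamma(s-y)\,ds\Big]-\log2.\tag{2}$$

Numerically, $e^{-\kappa}\approx0.4266$. Section 2 studies this constant, and Section 3 proves the lower bound in (1).

Sections 4, 5 and 6 prove the upper bound for a much larger class of graphs. The bound $\varphi$ was already used within branch and bound in [11], and later codes add cutting planes [20]. We allow all valid inequalities on $o(n)$ vertices, a tree of $2^{o(n)}$ nodes branching on pairs of vertices, and an additive error $o(n^{3/2})$. The probability that these means solve $G_n$ is still $e^{-\kappa n+o(n)}$. On the exponential scale, they solve no more instances than $\varphi$ alone. Section 6 also describes a typical exact graph.

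Earlier work on exact graphs gives special families [11, 4] and shows that recognition is NP-complete, for weighted graphs [12] and for ordinary ones [3]. The geometry of the set of exact weightings is studied in [15, 9]. For random instances, exactness is known when a sufficiently strong cut is planted [2]. For centred Gaussian weights, the typical value of the relaxation is known [17], and it persists in the sum-of-squares hierarchy [13]. Those results concern typical instances, whereas (1) requires control of events of probability $e^{-\Theta(n)}$.

The closest calculation to ours is the count of locally optimal cuts by Tanaka and Edwards [22]; see [1] for a rigorous treatment. We borrow their first moment approach through the row sums. Local optimality is a separate condition on each row sum, while exactness is a condition on the whole spectrum. We connect the two by Pastur's equation [18, 5], which also describes the typical spectrum of a random Laplacian [8].

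## 2. Exactness and the constant $\kappa$

Let $W$ be the symmetric matrix with zero diagonal and $W_{ij}=-(w_{ij}-\mu)/(\sigma\sqrt n)$. Let $\beta=\mu/(\sigma\sqrt n)$, let $J$ be the all-one matrix, and let $w(E)$ be the total weight. Then

$$\operatorname{val}(X)=\frac{w(E)}2+\frac{\mu n}4+\frac{\sigma\sqrt n}4\langle W-\beta J,X\rangle.\tag{3}$$

For a sign vector $x$ and a real number $h$, define

$$r_i(x,h)=x_i(Wx)_i-hx_i,\qquad H(x,h)=\operatorname{diag}r(x,h)-W,\qquad h_x=\beta\sum_i x_i.$$

The *margin* of vertex $i$ is the weight of its cut edges minus the weight of its uncut edges. It equals $\sigma\sqrt n\,(r_i(x,h_x)+\beta)$.

The following is the usual criterion for exactness, in our notation.

**Lemma 1.** *Let $S_x=H(x,h_x)+\beta J$. Then $S_xx=0$, and $S_x\succeq0$ if and only if $G$ is exact and $x$ is a maximum cut. If $S_x$ is positive definite on $x^\perp$, then $\pm x$ are the only maximum cuts.*

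**Proof.** Direct substitution gives $S_xx=0$ and

$$\langle S_x,X\rangle=\langle W-\beta J,\,xx^{\mathrm T}-X\rangle$$

for every $X$ with unit diagonal. Hence $S_x\succeq0$ implies that $xx^{\mathrm T}$ is optimal and that every maximum cut lies in the kernel of $S_x$.

Conversely, suppose that $xx^{\mathrm T}$ is optimal. For $y\in\mathbb R^n$ and small $t$, let $X$ be the Gram matrix of the unit vectors $(x_i\sqrt{1-t^2y_i^2},\,ty_i)$. Then $0\le\langle S_x,X\rangle=t^2y^{\mathrm T}S_xy+O(t^4)$. □

For $\lambda>0$ put

$$Z(\lambda,y)=\int_0^\infty e^{-\lambda/s}\gamma(s-y)\,ds,\qquad \Psi(\lambda,y)=\lambda y-\tfrac12\lambda^2-\log Z(\lambda,y).$$

In the next lemma, $s$ is a random variable with density proportional to this integrand.

**Lemma 2.** *The function $\log Z$ is strictly concave in $y$. The function $\Psi$ has a unique saddle point $(a,b)$, characterized by*

$$\mathbb E\,s=a+b,\qquad \mathbb E\,s^{-1}=a-b.\tag{4}$$

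*Its value $\Psi_*=\Psi(a,b)$ is at least 1. In particular, $\kappa=\Psi_*-\log2>0$.*

**Proof.** We have $\partial_y^2\log Z=\operatorname{Var}s-1$. The Brascamp–Lieb inequality [7] states that $\operatorname{Var}s\le\mathbb E[1/U''(s)]$ for a density $e^{-U}$ with $U''>0$. Here $U''=1+2\lambda/s^3$, so $\operatorname{Var}s<1$. Also $\partial_\lambda^2\Psi=-1-\operatorname{Var}(s^{-1})<0$. Thus $\Psi$ is strictly convex in $y$ and strictly concave in $\lambda$.

The factor $e^{-\lambda/s}$ increases with $s$, so

$$\partial_y\log Z=\mathbb E s-y\ \ge\ \gamma(y)\Big/\int_{-\infty}^y\gamma.$$

This derivative tends to infinity as $y\to-\infty$. It tends to zero as $y\to\infty$, since $\log Z$ is concave and tends to zero. Hence $\Psi(\lambda,\cdot)$ has a unique minimizer $y(\lambda)$, given by $\mathbb Es-y=\lambda$. The displayed inequality shows that $y(\lambda)\to\infty$ as $\lambda\to0$.

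The strictly concave function $\min_y\Psi(\lambda,y)$ has derivative $y(\lambda)-\lambda+\mathbb Es^{-1}$, which is positive for small $\lambda$. It is bounded above by $\Psi(\lambda,0)\le-\lambda^2/2+\lambda+O(1)$. It therefore has a unique maximizer $a>0$, and the stationarity conditions are (4).

Finally, $1/s\ge2-s$ gives $Z(1,y)\le e^{y-3/2}$. Thus $\Psi(1,y)\ge1$ for all $y$. □

Put $z_*=a-b>0$, and let $\nu$ be the law of $z_*+s$ at the saddle point:

$$d\nu(r)=\frac1{Z(a,b)}\exp\Big(-\frac a{r-z_*}\Big)\gamma(r-a)\,dr,\qquad r>z_*.\tag{5}$$

For a probability density $p$ with mean $m$, define

$$\mathcal K(p)=\int p\log(p/\gamma)-m^2/4.$$

By (4), the law $\nu$ has mean $2a$, and

$$\int\frac{d\nu(r)}{r-z_*}=z_*,\qquad \mathcal K(\nu)=-az_*+\tfrac32a^2-\log Z(a,b)-a^2=\Psi_*.\tag{6}$$

Numerical quadrature gives $a\approx1.147$, $b\approx0.270$ and $\Psi_*\approx1.545$. These decimals are not used in the proofs.

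## 3. Construction of exact graphs

In this section we move the row sums of a typical matrix to prescribed values. The change is, up to a small error, a matrix of rank two, so the spectrum remains under control. We then compute the cost of the change in probability.

We use two known estimates. Let $M$ be a sum of independent centred symmetric random $n\times n$ matrices, each of norm at most $\ell$. Put $s^2=\|\mathbb EM^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $M$. The matrix Bernstein inequality [23] gives $\|M\|=O(s\sqrt{\log n}+\ell\log n)$ with probability $1-o(1)$. The second estimate combines the sharp concentration inequality of Brailovskaya and van Handel with Lehner's formula.

**Theorem 1** ([6], [16]). *For a deterministic symmetric matrix $D$, with probability $1-o(1)$,*

$$\begin{aligned}\lambda_{\max}(M-D)\le{}&\inf_{T\succ0}\lambda_{\max}\big(T^{-1}-D+\mathbb E[MTM]\big)\\&+O\big(v^{1/2}s^{1/2}\log^{3/4}n+\ell^{1/3}s^{2/3}\log^{2/3}n+\ell\log n\big).\qquad\square\end{aligned}$$

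**Theorem 2.** *With probability at least $e^{-\kappa n-o(n)}$, the graph $G_n$ is exact and has a unique maximum cut, up to sign.*

**Proof.** Fix $\varepsilon>0$. Translate $\nu$ slightly to the right and condition it on a large compact subinterval of its support. By (6), we obtain numbers $z,\theta>0$ and a density $p$, continuous and positive on a compact interval in $(z,\infty)$ and zero elsewhere, such that

$$\int\frac{p(r)}{r-z}\,dr<z-4\theta,\qquad \mathcal K(p)<\Psi_*+\varepsilon.\tag{7}$$

Let $m$ be the mean of $p$.

(i) *Reduction to one cut.* Fix $x$ with $|\sum x_i|\le1$, and put $Y_{ij}=\sqrt n\,x_ix_jW_{ij}$. For $i<j$ these variables are independent, with mean 0 and variance 1. Write $M=Y/\sqrt n$ and $\rho=M\mathbf1$. Let $\mathcal E_\theta$ be the event that

$$y^{\mathrm T}(\operatorname{diag}\rho-M)y\ge\theta|y|^2\quad\text{for all }y\perp\mathbf1.$$

Since $|h_x|\le\beta=o(1)$ and $\beta J\succeq0$, this event makes $S_x$ positive definite on $x^\perp$ for large $n$. By Lemma 1, the events belonging to different pairs $\pm x$ are disjoint. There are $2^{n-o(n)}$ such pairs. It suffices to prove

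$$\mathbb P(\mathcal E_\theta)\ge e^{-(\Psi_*+\varepsilon)n-o(n)}.$$

With probability $1-o(1)$, all $|Y_{ij}|\le\log n$. Conditioning on this event preserves independence and changes the means and variances by $O(n^{-10})$. Standardizing the entries again changes $\operatorname{diag}\rho-M$ by $o(1)$ in norm. We may therefore assume $|Y_{ij}|\le2\log n$, provided we prove the estimate for $\mathcal E_{2\theta}$. Let $P_{ij}$ be the law of $Y_{ij}$.

(ii) *Two experiments.* Set $\eta=n^{-1/4}$. For $u\in\mathbb R^n$ with average $\bar u$, put

$$\delta_i=u_i-\bar u/2,\qquad \xi_{ij}=(\delta_i+\delta_j)/\sqrt n.$$

If $\|u\|_\infty>\log^2n$, put $\xi_{ij}=0$ instead. A *$u$-move* acts independently on the entries above the diagonal. An entry with value $y$

- jumps to $y'$ according to the measure $\big(\eta+\tfrac12\xi_{ij}(y'-y)\big)P_{ij}(dy')$;
- stays with the remaining probability $1-\eta+\tfrac12\xi_{ij}y$.

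These weights are positive for large $n$. We record which entries jump, even when a jump returns the same value.

In the first experiment, draw $Y$ from its original law, and independently draw $q_1,\dots,q_n$ from $p$. Set $u=q-\rho$ and obtain $Y'$ from $Y$ by a $u$-move. Write $M'=Y'/\sqrt n$ and $\rho'=M'\mathbf1$.

In the second experiment, draw $Y'$ from the original law. Let $u$ be $\rho'$ minus an independent standard Gaussian vector, and obtain $Y$ from $Y'$ by a $(-u)$-move.

Let $\mathbb P_1,\mathbb P_2$ be the two joint laws of $Y,u,Y'$ and the set of jumps. Comparing a process with its reversal in this way is familiar in statistical mechanics [10]. A jump has the same weight in both experiments, so

$$\log\frac{d\mathbb P_1}{d\mathbb P_2}=\sum_i\log\frac{p(q_i)}{\gamma(\rho_i'-u_i)}+\sum_{ij\text{ stays}}\log\frac{1-\eta+\xi_{ij}Y_{ij}/2}{1-\eta-\xi_{ij}Y_{ij}/2}.\tag{8}$$

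The estimates in the next two steps hold with $\mathbb P_1$-probability $1-o(1)$. The notation $\tilde O$ hides powers of $\log n$.

(iii) *The matrix $Y'$ satisfies $\mathcal E_{2\theta}$.* Let $Q$ have zero diagonal and entries $Q_{ij}=(Y_{ij}^2-1)/\sqrt n$. The matrix Bernstein inequality gives $\|M\|,\|Q\|=\tilde O(1)$. Hoeffding's inequality gives $\|u\|_\infty\le\log^2n$, and shows that all coordinates of $\rho$, $Q\mathbf1$ and $Qq$ are $\tilde O(1)$.

The same is true of $Q\rho$. Indeed,

$$(Q\rho)_i=\sum_jQ_{ij}(\rho_j-M_{ji})+\sum_jQ_{ij}M_{ij},$$

where the numbers $\rho_j-M_{ji}$, $j\ne i$, are independent of row $i$, and the last sum is deterministically $\tilde O(1)$. Hence $\|Q\delta\|_\infty=\tilde O(1)$.

Given $Y$ and $u$, the mean of $Y'_{ij}-Y_{ij}$ is $-\eta Y_{ij}+\xi_{ij}(1+Y_{ij}^2)/2$. With $\Delta=\operatorname{diag}\delta$, it follows that

$$M'=M+\frac{\delta\mathbf1^{\mathrm T}+\mathbf1\delta^{\mathrm T}}n+\Big[-\eta M-\frac{2\Delta}n+\frac{\Delta Q+Q\Delta}{2\sqrt n}+N\Big].$$

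The entries of $N$ above the diagonal are conditionally independent and centred, with size $\tilde O(n^{-1/2})$ and variance $\tilde O(\eta/n)$. By the matrix and scalar Bernstein inequalities, the norm and all row sums of the bracket are $O(n^{-1/9})$.

The middle term has row sums $u$, and its quadratic form vanishes on $\mathbf1^\perp$. Therefore

$$\|\rho'-q\|_\infty=O(n^{-1/9}),\tag{9}$$

and on $\mathbf1^\perp$ the forms $\operatorname{diag}\rho'-M'$ and $\operatorname{diag}q-M$ differ by $o(1)$.

Now $q$ is independent of $M$. Apply Theorem 1 with $D=\operatorname{diag}q$ and $T=(D-zI)^{-1}$. Here $s\le1$ and $v,\ell=\tilde O(n^{-1/2})$. Moreover $T^{-1}-D=-zI$, and by (7),

$$\mathbb E[MTM\mid q]\preceq\frac1n\sum_j\frac1{q_j-z}\,I\preceq(z-4\theta)I.$$

Thus $\operatorname{diag}q-M\succeq3\theta I$, and $Y'$ satisfies $\mathcal E_{2\theta}$.

(iv) *The cost.* Expand the logarithms in the last sum of (8). The cubic remainders total $\tilde O(\sqrt n)$. Given $Y$ and $u$, the sum has variance $\tilde O(n)$. It therefore equals

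$$\sum_{i<j}\big(\xi_{ij}Y_{ij}+\tfrac12\xi_{ij}^2Y_{ij}^2\big)+o(n).$$

We may replace $Y_{ij}^2$ by 1, because

$$\sum_{i<j}\xi_{ij}^2(Y_{ij}^2-1)=n^{-1/2}\Big(\sum_i\delta_i^2(Q\mathbf1)_i+\delta^{\mathrm T}Q\delta\Big)=\tilde O(\sqrt n).$$

The last sum in (8) is thus $\delta^{\mathrm T}\rho+|\delta|^2/2+n\bar u^2/8+o(n)$.

By (9), we may replace $\rho_i'-u_i$ by $\rho_i$ in the first sum. Since $\rho+\delta=q-\bar u\mathbf1/2$ and $\bar u=m+o(1)$, the right side of (8) equals

$$\sum_i\log p(q_i)+\frac n2\log2\pi+\frac12\Big|q-\frac m2\mathbf1\Big|^2+\frac{nm^2}8+o(n)=n\mathcal K(p)+o(n).$$

Consequently, on an event of $\mathbb P_1$-probability at least $1/2$, the matrix $Y'$ satisfies $\mathcal E_{2\theta}$ and $d\mathbb P_1/d\mathbb P_2\le e^{(\Psi_*+\varepsilon)n}$. Under $\mathbb P_2$, the matrix $Y'$ has the original law. Hence $\mathbb P(\mathcal E_{2\theta})\ge\frac12e^{-(\Psi_*+\varepsilon)n}$. □

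## 4. Small submatrices of the resolvent

For the upper bound we need a property of $W$ whose failure is much less likely than exactness. It must hold for all diagonal corrections at once, since the correction depends on $W$.

For a real diagonal matrix $D$ and $\operatorname{Im}\zeta>0$, write

$$R=(D-W-\zeta)^{-1},\qquad g=\tfrac1n\operatorname{tr}R,\qquad \Gamma=R-(D-\zeta-g)^{-1}.$$

A subscript $S$ denotes the principal submatrix on $S$.

**Lemma 3.** *Fix $B,C,\varepsilon>0$ and $\zeta$. There is $\delta>0$ such that, for large $n$, the following holds outside an event of probability $e^{-Cn}$. If $\|W\|\le B$, then for every $D$ there is a set $U$ of at most $\varepsilon n$ vertices with*

$$\|\Gamma_S\|\le\varepsilon\qquad\text{whenever }S\subseteq V\setminus U,\ |S|\le\delta n.$$

**Proof.** Put $\eta=\operatorname{Im}\zeta$ and $\theta=\varepsilon\eta^2/6$. For an integer $K$, to be chosen last, we use the Ky Fan norm

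$$\|E\|_{(K)}=\max\{|\operatorname{tr}ME|:\ \|M\|\le1,\ \operatorname{rank}M\le K\}.$$

(i) *Concentration.* Fix $D$ and a set $T$ with complement $T'$. Let $R'=(D_{T'}-W_{T'}-\zeta)^{-1}$ and $g'=\frac1n\operatorname{tr}R'$. The Schur complement formula gives

$$R_T=(D_T-\zeta-g'-E)^{-1},\qquad E=W_T+W_{TT'}R'W_{T'T}-g'I.$$

Conditionally on $W_{T'}$, the matrix $E$ has mean zero.

Fix $M$ of norm at most 1 and rank at most $K$. The linear form $\operatorname{tr}MW_T$ is subgaussian with variance parameter $O(K/n)$. The rest of $\operatorname{tr}ME$ is a centred quadratic form in the independent entries of $\sqrt n\,W_{TT'}$. Its matrix $A$ satisfies $\|A\|\le1/(\eta n)$ and $\|A\|_{\mathrm{HS}}^2\le K/(\eta^2n)$.

The Hanson–Wright inequality [21] bounds the probability of a deviation $t$ of such a real form by $2\exp(-c\min(t^2/\|A\|_{\mathrm{HS}}^2,\,t/\|A\|))$. Taking real and imaginary parts, we obtain for large $n$

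$$\mathbb P(|\operatorname{tr}ME|>\theta K)\le e^{-c_1Kn},$$

where $c_1>0$ does not depend on $K$, $D$ or $T$.

Write $M=M_1M_2^*$, where $M_1,M_2$ are $|T|\times K$ contractions. The set of these contractions has a $1/4$-net of size at most $9^{2K|T|}$. Restricting both factors to the net loses at most a factor 2 in the maximum.

Choose $\alpha>0$ with $\alpha\le\min(\varepsilon,\theta\eta)$ and $4\alpha\log9\le c_1/2$. Outside an event of probability $2^ne^{-c_1Kn/2}$, we then have $\|E\|_{(K)}\le2\theta K$ for all $T$ with $|T|\le\alpha n$.

(ii) *The exceptional set.* Deleting a row and the corresponding column changes the trace of a resolvent by at most $1/\eta$. Hence $|g-g'|\le\theta$. Since

$$\Gamma_T=R_T\,(E+g'-g)\,(D_T-\zeta-g)^{-1},$$

we get $\|\Gamma_T\|_{(K)}\le3\theta K/\eta^2=\varepsilon K/2$.

Set $\delta=\alpha/K$. Call $S$ *bad* if $|S|\le\delta n$ and $\|\Gamma_S\|>\varepsilon/2$. The union $T$ of $K$ disjoint bad sets would satisfy $\|\Gamma_T\|_{(K)}>\varepsilon K/2$. Thus the union $U$ of a maximal disjoint family of bad sets has at most $\alpha n$ vertices, and it meets every bad set.

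(iii) *Uniformity in $D$.* For another diagonal matrix $\hat D$, with resolvent $\hat R$,

$$R-\hat R=(I+RW)\big[(D-\zeta)^{-1}-(\hat D-\zeta)^{-1}\big](I+W\hat R).$$

If $\|W\|\le B$, this controls $R-\hat R$ and $g-\hat g$ by the bracket. The same identity with the scalar $g$ in place of $W$ then controls the diagonal term of $\Gamma$. So $\|\Gamma-\hat\Gamma\|$ is at most a constant times the norm of the bracket.

The numbers $(d-\zeta)^{-1}$, $d\in\mathbb R$, form a bounded set. There is therefore a set of $N$ reals, independent of $K$ and $n$, such that every $D$ can be replaced by a matrix $\hat D$ with diagonal entries in this set and $\|\Gamma-\hat\Gamma\|\le\varepsilon/2$. Apply (i) and (ii) to these $N^n$ matrices, and choose $K$ with $c_1K/2\ge C+\log(2N)$. □

By the standard net bound for subgaussian matrices, we can fix $B$ such that $\mathbb P(\|W\|>B)\le e^{-(\kappa+2)n}$. Fix also a dense sequence $\zeta_1,\zeta_2,\dots$ in the upper half-plane.

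From now on, $k=k(n)$ is an integer sequence with $1\le k=o(n)$. Apply Lemma 3 with $C=\kappa+2$ and $\varepsilon=1/l$ to $\zeta_1,\dots,\zeta_l$, and let $l=l(n)$ tend to infinity sufficiently slowly. We obtain events $\Omega_n$ such that, for large $n$,

$$\mathbb P(\Omega_n^c)\le e^{-(\kappa+1)n}.\tag{10}$$

On $\Omega_n$ we have $\|W\|\le B$. Moreover, for each fixed $\zeta_j$ and uniformly in $D$, there is a set $U$ of $o(n)$ vertices such that

$$\|\Gamma_S\|=o(1)\qquad\text{uniformly over }S\subseteq V\setminus U,\ |S|\le k.\tag{11}$$

## 5. Cutting planes and fixed vertices

For $F\subseteq V$ and $\bar x\in\{\pm1\}^F$, let $\varphi_k(G;\bar x)$ be the maximum of $\operatorname{val}(X)$ under the following conditions:

- $X\succeq0$ and $X_{ii}=1$;
- $X_{ij}=\bar x_i\bar x_j$ for $i,j\in F$;
- every principal submatrix of order at most $k$ is a convex combination of matrices $yy^{\mathrm T}$, with $y$ a sign vector.

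We call $G$ *$k$-easy* if

$$\varphi_k(G;\bar x)\le\operatorname{mc}(G)+k\sqrt n$$

for at least one choice of $F$ and $\bar x$ with $|F|\le k$. Every exact graph is $k$-easy. In this section we derive a necessary condition on the row sums of a $k$-easy graph.

The first lemma uses Krivine's sine transform [14].

**Lemma 4.** *Let $0<\theta\le1$ and $|m_i|\le1-\theta$. Let $E$ be symmetric, with zero diagonal and $\|E\|\le\theta^2/2$. Then there are random signs $y_i$ with $\mathbb Ey_i=m_i$ and $\mathbb Ey_iy_j=m_im_j+E_{ij}$ for $i\ne j$.*

**Proof.** Put $N=\pi E/(2\theta^2)$. The operator norm is submultiplicative for entrywise products, so the matrix $(\sin N_{ij})$ has norm at most $\sinh(\pi/4)<1$. Take a centred Gaussian vector with covariance $I+(\sin N_{ij})$. Its signs $s_i$ satisfy $\mathbb Es_is_j=\frac2\pi N_{ij}=E_{ij}/\theta^2$ for $i\ne j$. Given $s$, choose the $y_i$ independently with means $m_i+\theta s_i$. □

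**Theorem 3.** *There is a constant $B'$ with the following property. Consider a sequence of $k$-easy graphs in $\Omega_n$, with $n\to\infty$, and a maximum cut $x$ in each. One can choose $h$ with*

$$|h|\le B',\qquad h\sum_i x_i=o(n),$$

*such that $H(x,h)$ has $o(n)$ eigenvalues below any fixed negative number. For exact graphs one can take $h=h_x$.*

**Proof.** (i) *Choice of $h$.* If $\mu=0$, take $h=h_x=0$.

Suppose that $\mu>0$. Comparing $x$ with a most balanced cut in (3) gives $\beta(\sum x_i)^2\le2Bn+\beta$. Hence $\sum x_i=O(n^{3/4})$.

Also $\sum r_i(x,0)^2\le B^2n$. For either sign, at least $n/4$ vertices therefore have that sign and satisfy $r_i(x,0)\le3B$. By interlacing, for every $h$,

$$H(x,h)\text{ has at least }n/4\text{ eigenvalues not exceeding }4B-|h|.\tag{12}$$

If $G$ is exact, Lemma 1 shows that $H(x,h_x)$ has at most one negative eigenvalue, and (12) gives $|h_x|\le4B$. This settles the exact case.

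Otherwise, write $\lambda_-=\max(-\lambda,0)$ and put

$$\Theta(\lambda)=\tfrac12\log(1+\lambda_-^2),\qquad f(\lambda)=-\Theta'(\lambda)=\frac{\lambda_-}{1+\lambda^2}.$$

For $\mu>0$, let $h$ minimize $\operatorname{tr}\Theta(H(x,h))$. The value at zero is at most $B^2n$. By (12), a minimizer exists and is bounded by a constant $B'\ge4B$.

In both cases write $H=H(x,h)$, $C=f(H)$ and $c_i=C_{ii}$, so that $0\preceq C\preceq I/2$. When $\mu>0$, differentiation at the minimizer gives $\sum x_ic_i=0$. Thus $h\sum x_ic_i=0$ in both cases.

We must show that

$$-\operatorname{tr}HC=\sum_{\lambda\in\operatorname{spec}H}\frac{\lambda_-^2}{1+\lambda^2}$$

is $o(n)$. Suppose instead that it is at least $\varepsilon n$ along a subsequence.

(ii) *A better semidefinite solution.* Fix $0<t<\min(1/2,\varepsilon/(6B))$. Put

$$u_i=tc_i/2+t^2,\qquad m_i=x_i(1-u_i),\qquad X=mm^{\mathrm T}+tC+\operatorname{diag}(2t^2-u_i^2).$$

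Since $t^2\le u_i\le t$, the matrix $X$ is positive semidefinite. Its diagonal is 1. Expanding $m^{\mathrm T}Wm$ gives

$$\begin{aligned}\langle W,X\rangle&\ge x^{\mathrm T}Wx-t\sum_i c_ir_i(x,0)+t\langle W,C\rangle-3Bt^2n\\&=x^{\mathrm T}Wx-t\operatorname{tr}HC-3Bt^2n\\&\ge x^{\mathrm T}Wx+t\varepsilon n/2.\end{aligned}\tag{13}$$

(iii) *Small submatrices.* The functions $(\lambda-\zeta_j)^{-1}$ and their conjugates span a dense subspace of $C_0(\mathbb R)$, by uniqueness of the Stieltjes transform. Approximate $f$ uniformly within $t^3/8$ by a finite combination of them, and apply (11) with $D=\operatorname{diag}r(x,h)$.

We obtain a set $U$ of $o(n)$ vertices such that $C_S$ is within $t^3/4$ of a diagonal matrix whenever $S\cap U=\emptyset$ and $|S|\le k$. The off-diagonal part of $tC_S$ then has norm at most $t^4/2$. Lemma 4, with $\theta=t^2$, gives random signs on $S$ with means $m_i$ and second moment matrix $X_S$.

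(iv) *Fixing vertices.* Represent $X$ by unit vectors $(m_i,v_i)$. To *freeze* a vertex is to replace its vector by $(1,0)$ or $(-1,0)$.

Let $F,\bar x$ witness that $G$ is $k$-easy. Freeze $F$ with the signs $\bar x$, and freeze $U\setminus F$ arbitrarily.

If $\mu>0$, the sum of the first coordinates is now $(1-t^2)\sum x_i+o(n)=o(n)$. While this sum exceeds 2, freeze a further vertex having $x_i=1$ with the sign $-1$. Each step lowers the sum by an amount between 1 and 2. Proceed symmetrically if the sum is below $-2$. After $o(n)$ steps it lies in $[-2,2]$.

Let $X'$ be the resulting Gram matrix. It is feasible for $\varphi_k(G;\bar x)$: on a set of at most $k$ vertices, use the signs from (iii) at unfrozen vertices and deterministic signs at frozen ones.

Changing $l$ of the unit vectors changes $\langle W,X\rangle$ by at most $4B\sqrt{ln}$. Hence $\langle W,X'\rangle=\langle W,X\rangle+o(n)$. If $\mu>0$, we also have $\langle J,X'\rangle\le4+n$, since the Gram matrix of the $v_i$ has norm at most 1. In both cases $\beta\langle J,X'\rangle=o(n)$.

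By (3) and (13),

$$\operatorname{val}(X')\ge\operatorname{mc}(G)+\big(\sigma t\varepsilon/8-o(1)\big)n^{3/2}.$$

As $k=o(n)$, this contradicts the choice of $F,\bar x$. □

Put

$$\psi_j(s)=\frac{j}{1+\log(1+e^{js})}.$$

Each $\psi_j$ is bounded, as are its first three derivatives. As $j\to\infty$, the values $\psi_j(s)$ increase to $1/s$ for $s>0$, and to infinity for $s\le0$.

**Corollary 1.** *Fix $j$. For all large $n$, every $k$-easy graph in $\Omega_n$ and every maximum cut $x$ of it admit numbers $h,z$ with*

$$|h|\le B',\qquad 0\le z\le1,\qquad \Big|h\sum_i x_i\Big|\le n/j,\tag{14}$$

*and*

$$\frac1n\sum_i\psi_j\big(r_i(x,h)-z\big)\le z+\frac1j.\tag{15}$$

*For exact graphs one can take $h=h_x$.*

**Proof.** Suppose there is a sequence of counterexamples, and choose $h$ by Theorem 3. The empirical laws of the $r_i(x,h)$ and of the eigenvalues of $H(x,h)$ have bounded second moments. Along a subsequence they converge to probability measures $\nu_0$ and $\omega$. Theorem 3 shows that $\omega$ is supported in $[0,\infty)$.

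Let $g(\zeta)=\int(\lambda-\zeta)^{-1}d\omega(\lambda)$. Averaging (11) over single vertices, and then using continuity in $\zeta$, gives Pastur's equation

$$g(\zeta)=\int\frac{d\nu_0(r)}{r-\zeta-g(\zeta)},\qquad\operatorname{Im}\zeta>0.\tag{16}$$

Its imaginary part gives $\int|r-\zeta-g|^{-2}d\nu_0\le1$. Hence $|g|\le1$.

On the negative axis, $g$ is positive and increasing. Put $z=g(0-)\in(0,1]$. The function $\zeta+g(\zeta)$ maps $(-\infty,0)$ onto $(-\infty,z)$ with positive derivative, so it has local analytic inverses there.

By (16), the Stieltjes transform of $\nu_0$ extends analytically across $(-\infty,z)$ with real values. Thus $\nu_0$ has no mass on this interval, and (16) holds for real $\zeta<0$. Letting $\zeta\uparrow0$, monotone convergence gives

$$\int\frac{d\nu_0(r)}{r-z}=z.$$

Therefore $\int\psi_j(r-z)\,d\nu_0\le z$, and (14) and (15) hold far enough along the subsequence. This is a contradiction. □

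## 6. The number and structure of exact graphs

It remains to estimate the probability of (15). We include a test function, which will identify the typical margins.

Let $\chi$ be smooth with compact support, and let $0\le\tau\le1$. Writing $r_i=r_i(x,h)$, define

$$\Phi(x,h,z)=\sum_i\big[az-a\psi_j(r_i-z)+\tau\chi(r_i)\big].$$

Let $\Sigma_{n,j}$ be the sum of $e^\Phi$ over all sign vectors $x$ and all multiples $h,z$ of $1/n$ that satisfy (14). Put

$$\Lambda(\tau)=\limsup_{j\to\infty}\ \limsup_{n\to\infty}\ \frac1n\log\mathbb E\,\Sigma_{n,j}.$$

**Lemma 5.** *We have $\Lambda(0)\le-\kappa$, and $\Lambda(\tau)\le-\kappa+\tau\int\chi\,d\nu+o(\tau)$ as $\tau\downarrow0$.*

**Proof.** (i) *Passage to Gaussian weights.* We use Lindeberg's replacement method. Fix $j,x,h,z$, and regard $\Phi$ as a function of one entry $y$ of $W$. Only two of its summands depend on $y$. Hence $e^{\Phi(y)-\Phi(0)}$ and its first three derivatives are bounded uniformly in the other entries.

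By Taylor's formula, replacing this entry by a Gaussian with the same mean and variance multiplies $\mathbb Ee^\Phi$ by $1+O(n^{-3/2})$. Replacing all entries costs a factor $e^{O(\sqrt n)}$.

(ii) *The Gaussian integral.* For Gaussian weights, the vector $r(x,0)$ has the law of

$$\big(\sqrt{1-2/n}\,N_i+N_0/\sqrt n\big)_{i\le n},$$

where $N_0,\dots,N_n$ are independent standard Gaussians. Comparison of densities allows us to replace $\sqrt{1-2/n}$ by 1 in an upper bound, at the cost of a bounded factor.

Let $\alpha$ be the proportion of positive coordinates of $x$. Conditioning on $v=N_0/\sqrt n$, we obtain

$$\mathbb Ee^\Phi\le e^{o(n)}\int e^{nP_{j,\tau}(v,h,z,\alpha)}\,dv,$$

where

$$P_{j,\tau}=-\frac{v^2}2+az+\alpha\log A(v-h,z)+(1-\alpha)\log A(v+h,z),$$

$$A(v,z)=\int e^{-a\psi_j(r-z)+\tau\chi(r)}\gamma(r-v)\,dr.$$

Since $A\le e^{\|\chi\|_\infty}$, we may restrict $v$ to a sufficiently large fixed interval. The parameters then range over a compact set with $|h(2\alpha-1)|\le1/j$.

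Both these compact sets and the continuous functions $P_{j,\tau}$ decrease with $j$. Their maxima converge to the maximum of the limit function $P_\tau$ under the constraint $h(2\alpha-1)=0$. The sum $\Sigma_{n,j}$ has $O(n^22^n)$ terms, so

$$\Lambda(\tau)\le\log2+\max P_\tau.$$

(iii) *The maximum.* For $\tau=0$, the limit of $A(v,z)$ is $Z(a,v-z)$. Since $h=0$ or $\alpha=1/2$, Lemma 2 gives

$$P_0\le-\frac{v^2}2+az+\log Z(a,v-z)=-\frac{(v-a)^2}2-\Psi(a,v-z)\le-\Psi_*.$$

Equality throughout requires $h=0$, $v=a$ and $z=z_*$. At such a point, (5) shows that $\partial_\tau P_\tau|_{\tau=0}=\int\chi\,d\nu$. The function $P_\tau$ and its $\tau$-derivative are jointly continuous. Compactness now gives $\max P_\tau\le-\Psi_*+\tau\int\chi\,d\nu+o(\tau)$. □

**Theorem 4.** *Let the weights of $G_n$ be independent, with a fixed nonconstant subgaussian law of nonnegative mean. For every sequence $1\le k=o(n)$,*

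$$\lim_{n\to\infty}\frac1n\log\mathbb P(G_n\text{ is exact})=\lim_{n\to\infty}\frac1n\log\mathbb P(G_n\text{ is }k\text{-easy})=-\kappa.$$

**Proof.** Exact graphs are $k$-easy, so Theorem 2 supplies both lower bounds.

For the upper bound take $\tau=0$. Given a $k$-easy graph in $\Omega_n$, choose $x,h,z$ by Corollary 1. Round $h$ and $z$ towards zero to multiples of $1/n$. This preserves (14) and changes $\Phi$ by $O(1)$. By (15), $\Sigma_{n,j}\ge e^{-an/j-O(1)}$. Markov's inequality yields

$$\mathbb P(G_n\text{ is }k\text{-easy})\le\mathbb P(\Omega_n^c)+e^{an/j+O(1)}\,\mathbb E\Sigma_{n,j}.$$

Let $n\to\infty$ and then $j\to\infty$, using (10) and Lemma 5. □

Taking $G_n=G_{n,1/2}$ gives the count.

**Corollary 2.** *The number of exact ordinary graphs on $n$ labelled vertices is $2^{\binom n2}e^{-\kappa n+o(n)}$.* □

By a *branch and cut tree* we mean a binary tree of the following kind. Each internal node selects a pair $ij$ whose relative sign is not yet determined, and its children impose $X_{ij}=1$ and $X_{ij}=-1$. The bound at a node is the semidefinite bound with the equations imposed so far, together with any linear inequalities valid for the cuts of that node.

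**Corollary 3.** *Under the assumptions of Theorem 4, consider trees with fewer than $2^{k/2}$ leaves in which each added inequality involves at most $k$ vertices. The probability that some such tree has all its leaf bounds at most $\operatorname{mc}(G_n)+k\sqrt n$ is $e^{-\kappa n+o(n)}$.*

**Proof.** For an exact graph the root alone suffices. Conversely, such a tree has a leaf of depth less than $k/2$. Its equations involve a set $F$ of at most $k$ vertices and are satisfied by some $\bar x\in\{\pm1\}^F$.

Let $X$ be feasible for $\varphi_k(G_n;\bar x)$, and let $|S|\le k$. Each sign vector occurring in a representation of $X_S$ agrees with $\bar x$ or $-\bar x$ on $S\cap F$. It therefore extends to a cut of the leaf. So $X$ satisfies all constraints of the leaf, and $G_n$ is $k$-easy. □

**Corollary 4.** *The Laplacian of a complete graph with independent standard Gaussian weights is positive semidefinite with probability $e^{-\Psi_*n+o(n)}$.*

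**Proof.** By sign symmetry, each event $S_x\succeq0$ has the probability in question. The maximum cut is almost surely unique up to sign. By Lemma 1, the probability of exactness is $2^{n-1}$ times this probability. □

**Theorem 5.** *Under the assumptions of Theorem 4, condition $G_n$ on being exact, and choose any maximum cut. The empirical law of the vertex margins divided by $\sigma\sqrt n$ converges weakly, in probability, to the law $\nu$ in (5). Moreover,*

$$\frac{\operatorname{mc}(G_n)-w(E)/2}{\sigma n^{3/2}}\longrightarrow\frac a2\qquad\text{in probability}.$$

**Proof.** Fix $\chi$ and $\varepsilon>0$. Suppose that an exact graph in $\Omega_n$ has a maximum cut $x$ with

$$\frac1n\sum_i\chi(r_i(x,h_x))\ge\int\chi\,d\nu+\varepsilon.$$

As in the proof of Theorem 4,

$$\frac1n\log\Sigma_{n,j}\ge\tau\Big(\int\chi\,d\nu+\varepsilon\Big)-\frac aj-o(1).$$

Choose $\tau>0$ small and then $j$ large. By Lemma 5, this event has probability at most $e^{-(\kappa+\tau\varepsilon/2)n}$ for large $n$. By Theorem 2 and (10), both this event and $\Omega_n^c$ have conditional probability tending to zero. Apply the same argument to $-\chi$. Since $\beta\to0$, this proves the first assertion.

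For exact graphs in $\Omega_n$, the numbers $r_i(x,h_x)$ have uniformly bounded mean square. Their average therefore converges in probability to the mean $2a$ of $\nu$. Finally, $\sum_i r_i(x,h_x)=\langle W-\beta J,xx^{\mathrm T}\rangle$, so (3) gives the second assertion. □

## 7. Final remarks

For an unconditioned graph we have $\|W\|\to2$ in probability. Thus $\varphi(G_n)$ exceeds $w(E)/2$ by at most $(\sigma/2+o(1))n^{3/2}$. By (4), $2a=\mathbb E(s+s^{-1})>2$. In a typical exact graph, the excess of the maximum cut is therefore larger than the usual excess of the upper bound. All but $o(n)$ of its vertices have margin at least $(z_*-o(1))\sigma\sqrt n$, where $z_*\approx0.88$.

Delorme and Poljak compared $\varphi$ with the linear programming bound given by cycle inequalities. The two also differ greatly in how often they are exact. The vector with all coordinates $2/3$ satisfies those inequalities, so exactness of the linear bound requires $\operatorname{mc}(G)\ge\frac23|E|$. For $G_{n,p}$ with $p$ fixed, Hoeffding's inequality and a union bound over the cuts give this probability $e^{-\Omega(n^2)}$.

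The condition $\mu\ge0$ cannot be omitted. If $\mu<0$, then $S_{\mathbf1}=H(\mathbf1,0)+|\beta|(nI-J)$ is positive semidefinite with probability tending to one, so the empty cut attains the bound.

Our results give the exponential rate only, and they do not cover edge probabilities tending to zero. Nor do they cover cutting planes with support of linear size, or higher levels of the sum-of-squares hierarchy. We leave open whether some fixed level of that hierarchy is exact on exponentially more graphs than $\varphi$.

## References

[1] L. Addario-Berry, L. Devroye, G. Lugosi and R.I. Oliveira, "Local optima of the Sherrington–Kirkpatrick Hamiltonian," *Journal of Mathematical Physics* 60 (2019) 043301.

[2] A.S. Bandeira, "Random Laplacian matrices and convex relaxations," *Foundations of Computational Mathematics* 18 (2018) 345–379.

[3] A. Bhardwaj, "The complexity of recognizing SDP exactness for the maximum cut problem," arXiv:2609.03508 (2026).

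[4] A. Bhardwaj, H. Gogoi, V. Narayanan and A. Pathapati, "On exactness of SDP relaxation for the maximum cut problem," arXiv:2505.05200 (2025).

[5] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana University Mathematics Journal* 46 (1997) 705–718.

[6] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geometric and Functional Analysis* 34 (2024) 1734–1838.

[7] H.J. Brascamp and E.H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis* 22 (1976) 366–389.

[8] W. Bryc, A. Dembo and T. Jiang, "Spectral measure of large random Hankel, Markov and Toeplitz matrices," *Annals of Probability* 34 (2006) 1–38.

[9] D. Cifuentes, C. Harris and B. Sturmfels, "The geometry of SDP-exactness in quadratic optimization," *Mathematical Programming* 182 (2020) 399–428.

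[10] G.E. Crooks, "Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences," *Physical Review E* 60 (1999) 2721–2726.

[11] C. Delorme and S. Poljak, "Laplacian eigenvalues and the maximum cut problem," *Mathematical Programming* 62 (1993) 557–574.

[12] C. Delorme and S. Poljak, "Combinatorial properties and the complexity of a max-cut approximation," *European Journal of Combinatorics* 14 (1993) 313–333.

[13] M. Ghosh, F.G. Jeronimo, C. Jones, A. Potechin and G. Rajendran, "Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes," in: *FOCS* (2020) pp. 954–965.

[14] J.-L. Krivine, "Sur la constante de Grothendieck," *Comptes Rendus de l'Académie des Sciences de Paris, Série A* 284 (1977) 445–446.

[15] M. Laurent and S. Poljak, "On a positive semidefinite relaxation of the cut polytope," *Linear Algebra and its Applications* 223/224 (1995) 439–461.

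[16] F. Lehner, "Computing norms of free operators with matrix coefficients," *American Journal of Mathematics* 121 (1999) 453–486.

[17] A. Montanari and S. Sen, "Semidefinite programs on sparse random graphs and their application to community detection," in: *STOC* (2016) pp. 814–827.

[18] L.A. Pastur, "On the spectrum of random matrices," *Theoretical and Mathematical Physics* 10 (1972) 67–74.

[19] S. Poljak and F. Rendl, "Nonpolyhedral relaxations of graph-bisection problems," *SIAM Journal on Optimization* 5 (1995) 467–487.

[20] F. Rendl, G. Rinaldi and A. Wiegele, "Solving Max-Cut to optimality by intersecting semidefinite and polyhedral relaxations," *Mathematical Programming* 121 (2010) 307–335.

[21] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electronic Communications in Probability* 18 (2013) no. 82.

[22] F. Tanaka and S.F. Edwards, "Analytic theory of the ground state properties of a spin glass. I. Ising spin glass," *Journal of Physics F* 10 (1980) 2769–2778.

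[23] J.A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics* 12 (2012) 389–434.
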